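# Global approximate self-assembly of prescribed densities in noisy mean-field swarms via a fixed pair interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural swarms build structures although no member observes the whole group. We ask whether an engineered swarm can be made to build a prescribed shape in the same way, solely through the choice of its interaction law. We consider $N$ identical first-order agents on a flat torus, with independent noise and mean-field pair forces. For every target distribution and every tolerance in the Wasserstein distance, we construct a smooth, reciprocal, time-independent kernel that brings the swarm from every initial configuration to the target, up to translation and point reflection. Assembly takes a time of order $\log N$, which is optimal, and with high probability it persists for a time exponential in $N$. The interaction can be taken to depend on distance alone, on the ring for every target, and in every higher dimension for targets that fit in a sufficiently small ball. In the latter case the shape is obtained up to a Euclidean isometry. The constants depend on the target and the tolerance and are not explicit.

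## I. Introduction

Density control describes a large multi-agent system by the distribution of its agents and seeks inputs that give this distribution a desired profile [1]. Typically, the density is estimated, compared with the target, and corrected through inputs sent to the agents. A flock or a colloid has no such loop. Its structure is encoded in the way its members respond to each other.

Zkhary and Boldini [2] proposed to make the interaction kernel itself the design variable. For agents on a ring, they give kernels for which a desired density is an equilibrium, establish a controllability criterion for a truncated and linearized Fourier model, and stabilize that model by feedback on the kernel. Their guarantees are local. They also note that the controller is centralized and that the method is confined to periodic profiles. Related controllability results are available for generic interactions among finitely many particles [3] and for projections of nonlocal continuity equations [4]. There too, the interaction is varied in time in a way that depends on the state of the swarm.

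Fixed interactions are the subject of inverse statistical mechanics. Pair potentials have been optimized numerically to produce given lattices [5] and designed to produce given linear instabilities [6]. The closest rigorous work is that of Cohn and Kumar [7], who characterize the finite configurations that are the unique ground state of some isotropic potential. They ask how large the basin of attraction can be made, and regard this as the hardest of their questions. The difficulty is that potential wells placed at the distances of the target also stabilize other arrangements of the same distances. Noise does not remove the difficulty for large swarms, since a mean-field system can remain near a wrong local minimum for a time exponential in the number of agents [8].

In this paper, we show that, for noisy mean-field swarms and up to any given tolerance, the kernel can be designed so that there is no wrong local minimum. The agents then need no density estimate, no labels, no memory and no clock. The contributions are the following.

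1. For an arbitrary target on a torus, including the ring of [2], we construct a reciprocal kernel for which every equilibrium outside the tolerance, modulo translation and point reflection, is linearly unstable.

2. In every dimension $d\ge2$, we obtain the same conclusion, modulo Euclidean isometries, with a central force of finite range. The target is any distribution supported in a ball whose radius is a fixed fraction of that range.

3. We prove that the microscopic system assembles the target from every initial configuration in a time of order $\log N$, and that this order cannot be improved. The conclusion survives small uniform errors in the potential.

Several ideas are borrowed. Local maxima of quadratic forms on a simplex were related to cliques by Motzkin and Straus [9] and Bomze [10]. Generic point sets are determined by their unlabeled distances [11], [12], and we use the stress method of that theory [13]. Our setting needs a separate argument, because distances may be repeated and the point set must contain a regular simplex. One step is a geometric form of Zykov's symmetrization [14]. The comparison of two trajectories near a saddle follows [15], and Łojasiewicz inequalities have been used for the mean-field equation in [16].

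Section II formulates the problem and treats general reciprocal kernels. Section III constructs isotropic kernels. Section IV analyzes the microscopic dynamics. Section V combines these steps into the main result, Theorem 3, and Section VI discusses its limitations.

## II. Mathematical Framework and Problem Formulation

### A. Microscopic and mean-field models

Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$, with Lebesgue measure normalized to have mass one. We write $|x|$ for the distance from $x$ to the origin and $\mathcal P$ for the set of probability measures on $\mathbb T^d$. The agents obey

$$
\mathrm dx_i=\frac1N\sum_{j=1}^NK(x_i-x_j)\,\mathrm dt+\sqrt2\,\mathrm dB_i,\qquad K=\beta\nabla J, \tag{1}
$$

where the $B_i$ are independent Brownian motions. The design variables are a smooth even function $J$, which is minus the pair potential, and a gain $\beta>0$. Any other positive noise level reduces to (1) by rescaling time and gain. The empirical measure is $\mu_t=N^{-1}\sum_i\delta_{x_i(t)}$.

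The mean-field equation is

$$
\partial_t\rho+\nabla\cdot(\rho\,K*\rho)=\Delta\rho. \tag{2}
$$

Define

$$
\mathcal E(\mu)=\iint J(x-y)\,\mathrm d\mu(x)\,\mathrm d\mu(y),\qquad F(\rho)=\int\rho\log\rho-\frac\beta2\,\mathcal E(\rho),
$$

with $F=+\infty$ for measures without a density. Along (2),

$$
\dot F=-I(\rho),\qquad I(\rho)=\int\rho\,|\nabla(\log\rho-\beta J*\rho)|^2. \tag{3}
$$

The equilibria are therefore the densities $\rho\propto e^{\beta J*\rho}$. The linearization at an equilibrium is

$$
\mathcal Lu=\nabla\cdot\big(\rho\nabla(u/\rho-\beta J*u)\big),\qquad \int u=0.
$$

This operator has compact resolvent and is self-adjoint for the inner product $\int u\,(-\nabla\cdot\rho\nabla)^{-1}u'$. Its quadratic form is $\beta\int u\,J*u-\int u^2/\rho$. We call $\rho$ *unstable* if $\mathcal L$ has a positive eigenvalue. An equilibrium that is not unstable satisfies

$$
\beta\,\mathcal E(g\rho)\le\int g^2\rho\quad\text{for all continuous $g$ with }\int g\rho=0. \tag{4}
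$$

### B. Problem formulation

The dynamics commutes with translations and with $x\mapsto-x$, so the target $\rho^{\mathrm d}$ can only be prescribed up to such motions. We consider two settings.

**(A)** The dimension $d\ge1$ and the target $\rho^{\mathrm d}\in\mathcal P$ are arbitrary. A *copy* of a set or measure is its image under a map $x\mapsto\pm x+x_0$.

**(B)** Here $d\ge2$, $0<R\le1/2$, and $\rho^{\mathrm d}$ is a probability measure on the ball $\{|x|\le c_dR\}\subset\mathbb R^d$. The constant $c_d\in(0,1/4)$ depends only on $d$ and is fixed in Lemma 4. A *copy* is an image under a Euclidean isometry, projected to $\mathbb T^d$.

In both settings, $\operatorname{err}(\mu)$ is the 1-Wasserstein distance from $\mu$ to the set of copies of $\rho^{\mathrm d}$.

We say that a kernel *assembles $\rho^{\mathrm d}$ with tolerance $\varepsilon$* if the following two properties hold.

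1. Every equilibrium of (2) with $\operatorname{err}(\rho)>\varepsilon$ is unstable.
2. There are $C,c>0$ such that, for all $N\ge2$, all initial positions and all $t\ge0$,

$$
\mathbb P\Big(\sup_{t\le u\le t+e^{cN}}\operatorname{err}(\mu_u)>\varepsilon\Big)\le Ce^{-ct/\log N}+Ce^{-cN}. \tag{5}
$$

### C. Equilibria at large gain

We call $\mu\in\mathcal P$ a *resting state* of $J$ if

- **(R1)** $J*\mu$ attains its global maximum at every point of $\operatorname{supp}\mu$;
- **(R2)** $J(x-y)\ge J(0)$ for all $x,y\in\operatorname{supp}\mu$.

**Lemma 1.** *Every maximizer of $\mathcal E$ on $\mathcal P$ is a resting state. Moreover, let $J_k\to J$ uniformly and $\beta_k\to\infty$. Let $\rho_k$ be equilibria for $(J_k,\beta_k)$ that are not unstable and that converge weakly to $\mu$. Then $\mu$ is a resting state of $J$, and the free energies satisfy $-2F_k(\rho_k)/\beta_k\to\mathcal E(\mu)$.*

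*Proof.* We begin with the second statement. The functions $J_k*\rho_k$ converge uniformly to $U=J*\mu$. Since $\rho_k\propto e^{\beta_kJ_k*\rho_k}$, it follows that $\beta_k^{-1}\log\rho_k\to U-\max U$ uniformly. This gives (R1). It also gives $0\le\int\rho_k\log\rho_k\le o(\beta_k)$, and hence the limit of the free energies.

Let $g$ be continuous with $\int g\,\mathrm d\mu=0$. Applying (4) to $g-\int g\rho_k$ and passing to the limit yields $\mathcal E(g\mu)\le0$. For $x,y\in\operatorname{supp}\mu$, we can let $g\mu$ tend to $\delta_x-\delta_y$, which gives (R2).

For a maximizer, the variations $(1-t)\mu+t\delta_z$ give (R1). The variations $(1+tg)\mu$ then give $\mathcal E(g\mu)\le0$, and (R2) follows as before. ∎

It therefore suffices to design $J$ so that all of its resting states are copies of one measure close to the target.

### D. Design of reciprocal kernels

**Proposition 1.** *In setting (A), let $A=\{a_1,\dots,a_n\}\subset\mathbb T^d$, $n\ge2$, satisfy no nontrivial integer relation $\sum k_ia_i=0$. Let $\mu_A$ be the uniform measure on $A$. There is a smooth even $J$ all of whose resting states are copies of $\mu_A$.*

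*Proof.* Let $\mathcal D=\{a_i-a_j:i\ne j\}$. Choose $\kappa\in(0,1)$ so that every nonzero sum of at most three elements of $\mathcal D$ has norm greater than $3\kappa$. Take $J$ smooth and even, with $J(0)=0$,

$$
J(x)=1-|x-p|^2/\kappa^2\quad\text{for }|x-p|\le\kappa,\ p\in\mathcal D,
$$

and $J<0$ elsewhere.

Let $\mu$ be a resting state, translated so that its support $X$ contains $0$. By (R2), each $x\in X$ has the form $p_x+h_x$, with $p_x\in\mathcal D\cup\{0\}$, $|h_x|\le\kappa$ and $h_0=0$. By (R2) and the choice of $\kappa$, we have $p_x-p_y\in\mathcal D$ whenever $x\ne y$. Thus $X$ is finite, and we write $m_x$ for its masses.

By (R1), $\nabla J*\mu$ vanishes on $X$, that is, $\sum_ym_y(h_x-h_y)=0$. All the $h_x$ are therefore equal, and so they vanish.

Two elements $a_i-a_j$ and $a_k-a_l$ differ by an element of $\mathcal D$ only if $i=k$ or $j=l$. Hence the nonzero points of $X$ all share their first index or all share their second index. It follows that $X$ lies in a copy $a_i-A$ or $A-a_j$.

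On this copy, $J*\mu$ equals $1-m_x$ at $x\in X$ and equals $1$ at every point outside $X$. By (R1), $X$ is the whole copy and its masses are equal. ∎

On the ring, an even $J$ is a function of distance. For $d\ge2$, this construction requires the agents to share an orientation. We now remove that requirement.

## III. Design of Isotropic Kernels

Throughout this section we work in setting (B). For $D\subset(0,\infty)$, a *$D$-clique* is a finite subset of $\mathbb R^d$ whose pairwise distances all lie in $D$.

If $D$ is the set of distances of a large configuration, there are many $D$-cliques unrelated to that configuration, since the edges of a simplex can be varied independently. We will weight the distances so that every such simplex can be improved until it is regular, and we will include the regular simplex in the configuration.

For a finite set $X$, let $Z(X)$ be the space of real vectors indexed by $X$ with zero sum. If $X\subset\mathbb R^d$ and $\nu\in Z(X)$, then

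$$
\Big|\sum_x\nu_xx\Big|^2=-\sum_{\{x,y\}}\nu_x\nu_y|x-y|^2. \tag{6}
$$

The right side defines a quadratic form for any table of distances. By the usual Gram matrix argument, a table on $k$ labels is realized by affinely independent points of $\mathbb R^{k-1}$ exactly when this form is positive definite.

### A. The template and its cliques

Let $S$ be a regular simplex with $d+1$ vertices and side $R$, centered at the origin. Let $a_1,\dots,a_n$, $n\ge1$, be points of the ball $\{|x|\le c_dR\}$ whose coordinates are algebraically independent over the field $\mathbb F$ generated by the coordinates of $S$. We call them *free points*. The *template* is $A=S\cup\{a_1,\dots,a_n\}$, and $D$ is its set of distances. Its largest element is $R$.

We assign a *color* to each edge of $A$. All edges of $S$ have the color $\sigma$. Every other edge $uv$ has a color of its own, also written $uv$.

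Let $L_\chi(\mathbf p)$ be the squared length of color $\chi$ when the free points are moved to $\mathbf p=(p_1,\dots,p_n)$. These polynomials have coefficients in $\mathbb F$ and are linearly independent. Indeed, $p_i\cdot p_j$ occurs in only one of them. For each $i$, the $d+2$ polynomials $R^2$ and $|p_i-s|^2$, $s\in S$, form a basis of the span of $1$, $|p_i|^2$ and the coordinates of $p_i$.

In particular, different colors have different lengths, so each edge of a $D$-clique $X$ has a well-defined color. For $\nu\in Z(X)$, put

$$
\omega_\chi(\nu)=\sum_{\{x,y\}\text{ of color }\chi}\nu_x\nu_y,\qquad\text{so that}\qquad\sum_\chi\omega_\chi(\nu)=-\tfrac12|\nu|^2. \tag{7}
$$

This definition applies also to $X=A$.

**Lemma 2.** *Let $X$ be a $D$-clique that is affinely dependent and minimal with this property. Then $|X|=d+2$, and for every $\nu\in Z(X)$ there is $\xi\in Z(A)$ with $\omega(\nu)=\omega(\xi)$.*

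*Proof.* Let $k=|X|\le d+2$, and consider the forms

$$
Q_{\mathbf p}(\nu)=-\sum_\chi L_\chi(\mathbf p)\,\omega_\chi(\nu)\quad\text{on }Z(X).
$$

At $\mathbf p=(a_1,\dots,a_n)$, identity (6) shows that this form is positive semidefinite with a one-dimensional kernel. Its determinant in a rational basis is a polynomial over $\mathbb F$ that vanishes at this point, so it vanishes identically. Hence, for $\mathbf p$ in a small ball around this point, $Q_{\mathbf p}$ is positive semidefinite, and its kernel is spanned by a smooth unit vector $\nu(\mathbf p)$.

Fix $\mathbf p$ in this ball. The polynomial $\mathbf h\mapsto Q_{\mathbf p+\mathbf h}(\nu(\mathbf p))$ has degree at most two, vanishes at $0$, and is nonnegative near $0$. Since it is a combination of squared distances,

$$
Q_{\mathbf p+\mathbf h}(\nu(\mathbf p))=\sum_{i,j}\Omega_{ij}\,h_i\cdot h_j \tag{8}
$$

for a positive semidefinite $n\times n$ matrix $\Omega$. The left side also equals

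$$
Q_{\mathbf p+\mathbf h}\big(\nu(\mathbf p+\mathbf h)-\nu(\mathbf p)\big)=Q_{\mathbf p}\big(\nu'(\mathbf p)\mathbf h\big)+o(|\mathbf h|^2).
$$

The range of $\nu'(\mathbf p)$ lies in $\nu(\mathbf p)^\perp$, where $Q_{\mathbf p}$ is positive definite. Comparing the ranks of the two quadratic forms in $\mathbf h$ gives

$$
d\cdot\operatorname{rank}\Omega=\operatorname{rank}\nu'(\mathbf p)\le k-2\le d. \tag{9}
$$

The vector $\nu(\mathbf p)$ is not constant. Otherwise, the linear independence of the $L_\chi$ would give $\omega(\nu)=0$, contrary to (7). So (9) forces $k=d+2$, and on a nonempty open set of $\mathbf p$ we have $\operatorname{rank}\Omega=1$ and $\operatorname{rank}\nu'=d$. On this set, $\nu(\mathbf p)$ covers an open part of the unit sphere of $Z(X)$.

For such $\mathbf p$, write $\Omega_{ij}=\xi_i\xi_j$. Since $S$ is an affine basis, $\xi$ extends to a vector of $Z(A)$ with $\sum_i\xi_ip_i+\sum_{s\in S}\xi_ss=0$. By (8) and (6), for all $\mathbf h$,

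$$
Q_{\mathbf p+\mathbf h}(\nu(\mathbf p))=\Big|\sum_i\xi_i(p_i+h_i)+\sum_s\xi_ss\Big|^2=-\sum_\chi L_\chi(\mathbf p+\mathbf h)\,\omega_\chi(\xi).
$$

Thus $\omega(\nu(\mathbf p))=\omega(\xi)$. This proves the claim on an open cone in $Z(X)$.

To extend it, choose a free point $a$ such that $\xi_a\ne0$ at some point of the cone. Define $\phi(\nu)\in Z(A)$ by $\phi_u=\omega_{au}(\nu)$ for $u\ne a$. On the cone, $\phi=\xi_a\xi$, so

$$
\omega(\phi(\nu))=\phi_a(\nu)\,\omega(\nu).
$$

This is a polynomial identity, so it holds on all of $Z(X)$. Summing over colors gives $|\phi|^2=\phi_a|\nu|^2$. Hence $\phi_a>0$ on a dense set. On that set, $\xi=\phi/\sqrt{\phi_a}$ has the required property and satisfies $|\xi|=|\nu|$. Compactness gives the claim for the remaining $\nu$. ∎

For a free point $a$, let $\mathcal F_a=\{\sigma\}\cup\{as:s\in S\}$. This family has $d+2$ colors. A *decoy* is a clique consisting of a regular simplex with $d+1$ vertices and color $as$, together with one point joined to it by the other $d+1$ colors of $\mathcal F_a$.

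Decoys arise from a classical symmetry. The side of a regular simplex and the distances from a point to its vertices satisfy $(d+1)\sum\ell_i^4=(\sum\ell_i^2)^2$, in which all $d+2$ lengths play the same role.

**Lemma 3.** *A $D$-clique with at most $d+1$ points is affinely independent. A $D$-clique with at least $d+2$ points is congruent to a subset of $A$ or is a decoy.*

*Proof.* The first statement follows from Lemma 2. Let $|X|\ge d+2$. Every subset of $d+2$ points is then minimally dependent. Since $d+2\ge4$, Lemma 2 applies to every $\nu\in Z(X)$ supported on at most four points. Below, $a$ and $a'$ denote distinct free points. We derive two rules.

**(T)** *A triangle of $X$ is monochromatic or has three different colors. In the latter case, the colors lie in one family $\mathcal F_a$ or have the form $\{aa',au,a'u\}$.*

Take $\nu$ supported on the triangle, with three nonzero entries. Then $\omega_\chi(\nu)\ne0$ exactly for the colors of the triangle. Indeed, two edges of one color meeting at $x$ contribute $-\nu_x^2$, and three contribute $-|\nu|^2/2$.

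Suppose that the corresponding $\xi$ has $i$ nonzero entries at free points and $j$ at points of $S$. If $i=0$, only $\sigma$ occurs. If $i\ge1$, then $\binom i2+ij$ colors other than $\sigma$ occur. The possibilities are as follows.

- For $(i,j)=(1,1)$ or $(2,0)$, there is one color.
- For $(1,2)$ or $(1,3)$, there are three colors of one family. In the first case $\omega_\sigma(\xi)\ne0$.
- For $(2,1)$ or $(3,0)$, the colors are $\{aa',au,a'u\}$.

This proves (T).

**(Q)** *If the colors among four points of $X$ lie in one family $\mathcal F_a$ or in one set $\{aa',au,a'u\}$, then three of the points form a monochromatic triangle.*

Suppose not. By (T), only opposite edges can then share a color. For $\nu=(1,1,-1,-1)$, opposite edges contribute to $\omega$ with the same sign. Hence $\omega_\chi\ne0$ for every color present, and

$$
\sum_\chi\omega_\chi^2\ge6>4=\Big(\sum_\chi\omega_\chi\Big)^2. \tag{10}
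$$

The corresponding $\xi$ is supported in $S\cup\{a\}$ in the first case and in $\{a,a',u\}$ in the second, since any other entry would produce an additional color. The sum $\sum_{\chi<\chi'}\omega_\chi\omega_{\chi'}$ therefore equals $\xi_a\omega_\sigma\sum_v\xi_v$ or $\xi_a\xi_{a'}\xi_u\sum_v\xi_v$. Both vanish, which contradicts (10) and proves (Q).

*Case 1: some edge $xx'$ has a color $aa'$.* Suppose first that some triangle is monochromatic of this color. The three edges joining it to another point cannot be pairwise of the form $\{au,a'u\}$. By (T), they all have the color $aa'$, and then so does every edge of $X$. This is impossible, because $\mathbb R^d$ has no equilateral set of $d+2$ points.

Hence every other point $z$ is joined to $x$ and $x'$ by colors $au$ and $a'u$, in some order, where $u=u(z)$.

The order is the same for all $z$. Suppose instead that $zx$ has color $au$ and $z'x$ has color $a'u'$. Then (T), applied to $xzz'$, gives $u=u'$ and shows that $zz'$ has color $aa'$. The points $x,x',z,z'$ then violate (Q).

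We may thus assume that $zx$ has color $au(z)$ for all $z$. If $u(z)=u(z')$ for $z\ne z'$, then (T) gives $zz'$ both colors $au$ and $a'u$. So $u$ is injective.

If $u(z)$ and $u(z')$ are not both in $S$, then (T) shows that $zz'$ has color $u(z)u(z')$. If both are in $S$, its color lies in $\mathcal F_a\cap\mathcal F_{a'}=\{\sigma\}$. Therefore $x\mapsto a$, $x'\mapsto a'$, $z\mapsto u(z)$ is an isometric embedding of $X$ in $A$.

*Case 2: no color $aa'$ occurs.* By (T), the colors of each triangle lie in one family. Two edges with colors $as$ and $a's'$ would have to be disjoint. The four edges between them would have color $\sigma$, producing a triangle with exactly two colors. So all colors of $X$ lie in one family $\mathcal F_a$.

By (Q), there is a maximal monochromatic subset $Y$ with $3\le|Y|\le d+1$. By (T), a point outside $Y$ is joined to $Y$ by pairwise different colors, none of which is the color of $Y$.

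Suppose that two points $z,z'$ lie outside $Y$. At most one point of $Y$ forms a monochromatic triangle with them. Two other points of $Y$, together with $z$ and $z'$, then violate (Q). Hence $|Y|=d+1$ and $|X|=d+2$, and all colors of $\mathcal F_a$ occur. If $Y$ has color $\sigma$, then $X$ is congruent to $S\cup\{a\}$. Otherwise $X$ is a decoy. ∎

### B. Elimination of the wrong cliques

A decoy has exactly one edge of length $R$. The next lemma provides a point to which its mass can escape.

**Lemma 4.** *If $c_d$ is small enough, every decoy admits a point of $\mathbb R^d$ at distance $R$ from $d$ of its points, including both ends of its edge of length $R$.*

*Proof.* Select these two ends and $d-2$ further points. It suffices that the $d\times d$ matrix $G_{xy}=1-|x-y|^2/(2R^2)$ be positive definite. Then $R^2G$ is the Gram matrix of $d$ vectors of length $R$ whose tips are congruent to the selected points.

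All distances other than $R$ are within $c_dR$ of the circumradius $R\sqrt{d/(2d+2)}$ of $S$. By continuity, it is enough to treat $c_d=0$. Then $G$ has unit diagonal, the entry $1/2$ for the two ends, and the entry $g=(3d+4)/(4d+4)$ elsewhere.

For $d=2$ this matrix is positive definite. For $d\ge3$, it has eigenvalue $1/2$ on the difference of the two ends, and eigenvalue $1-g$ on zero-sum vectors supported on the other points. On the two group averages, its form has the matrix

$$
\begin{pmatrix}3/4&g\\ g&g+\frac{1-g}{d-2}\end{pmatrix},\qquad\text{with determinant }\frac{5d+8}{16(d+1)^2(d-2)}>0.\qquad∎
$$

We next add one very short distance. Choose $\delta>0$ with two properties. First, $2\delta$ is smaller than all gaps of $D\cup\{0\}$. Second, the form (6) is at least $\delta^2|\nu|^2$ for every $D$-clique with at most $d+1$ points. This is possible by Lemma 3, since there are finitely many such cliques up to congruence.

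Put $D^+=D\cup\{\delta\}$, and call points at distance $\delta$ *twins*. By the triangle inequality, twins in a $D^+$-clique have the same distance to every third point. The distance table of a $D^+$-clique is therefore a *blow-up* of a $D$-clique $Y$, meaning that each point of $Y$ is replaced by a class of mutual twins.

**Lemma 5.** *Consider a blow-up table of a $D$-clique $Y$ with $|Y|\le d+1$. It is realized in $\mathbb R^d$ if and only if it has at most $d+1$ labels, and the realization is then affinely independent. In particular, a $D^+$-clique with at least $d+2$ points contains no twins.*

*Proof.* Let $\bar\nu\in Z(Y)$ be the vector of sums of $\nu$ over the classes. The form of the table is

$$
\Big|\sum_{y\in Y}\bar\nu_yy\Big|^2+\frac{\delta^2}2\big(|\nu|^2-|\bar\nu|^2\big)\ge\frac{\delta^2}2|\nu|^2 .
$$

It is positive definite, which proves the first statement. For the second, apply the first to $d+2$ points that include a pair of twins. ∎

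Fix numbers $b$ and $\eta$, depending only on $d$, such that

$$
0<b<\frac1d,\qquad0<\eta<\frac b2,\qquad b\Big(d-2+\frac2{1-b}\Big)>1+2\eta. \tag{11}
$$

Such numbers exist, because the left side of the last inequality equals $1+2/(d(d-1))$ at $b=1/d$. Define the weights

$$
w(R)=1+b,\qquad w(\delta)=1+\frac b2,\qquad w=1\text{ on }D\setminus\{R\},\qquad w(0)=0,
$$

and set $w=-\eta$ elsewhere.

Let $\mu_A$ be the probability measure on $A$ with masses proportional to $1$ at the free points and to $1/(1-bd)$ at the points of $S$. Note that $\mu_A(S)=O(1/n)$.

**Lemma 6.** *Let $X$ be a $D^+$-clique with positive masses $m_x$ of total one, and let $U(z)=\sum_xm_xw(|z-x|)$. Suppose that $U$ is constant on $X$ and takes no larger value within distance $R$ of $X$. Then $\sum_xm_x\delta_x$ is congruent to $\mu_A$.*

*Proof.* Suppose first that $|X|\le d+1$ and that some edge $xy$ has weight $1$, with $m_x\ge m_y$. By Lemma 5, the set $X\setminus\{y\}$ can be extended by a new twin $z$ of $x$. Then

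$$
U(z)-U(x)\ge m_x(1+b/2)-m_y(1+\eta)>0,
$$

which is excluded. So all edges have length $\delta$ or $R$.

Suppose that $x$ and $y$ are twins, with $m_x\ge m_y$. Lemma 5 gives a point $z$ at distance $R$ from all of $X\setminus\{y\}$, and

$$
U(z)-U(y)\ge m_xb/2-m_y\eta>0.
$$

This is also excluded. Hence $X$ is congruent to a subset of $S$.

Together with Lemmas 3 and 5, this shows that $X$, whatever its size, is a decoy or is congruent to a subset of $A$. In both cases, if $1-t$ is the value of $U$ on $X$, then

$$
m_x-b\sum_{y:\,|x-y|=R}m_y=t\qquad(x\in X). \tag{12}
$$

Each sum has at most $d$ terms, and $bd<1$. So (12) determines the masses from $t$, and evaluating it at the largest mass shows that $t>0$.

For a decoy, the two ends of the edge of length $R$ have mass $t/(1-b)$, and the other $d$ points have mass $t$. At the point $z$ of Lemma 4, we obtain from (11)

$$
\begin{aligned}
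U(z)-(1-t)&\ge(1+b)(1-2t)-2\eta t-(1-t)\\
&=t\Big[b\Big(d-2+\frac2{1-b}\Big)-1-2\eta\Big]>0.
\end{aligned}
$$

For a proper subset of $A$, a missing point has $U\ge1>1-t$. Hence $X$ is congruent to $A$, and (12) gives the masses of $\mu_A$. ∎

### C. A smooth kernel

**Theorem 1.** *There is a smooth function $J$ on $\mathbb T^d$, depending only on $|x|$ and constant for $|x|\ge2R$, all of whose resting states are copies of $\mu_A$.*

*Proof.* For small $\kappa>0$, let $J_\kappa(x)=j_\kappa(|x|^2)$. Here $j_\kappa$ is smooth, $j_\kappa(0)=0$, and

$$
j_\kappa(r)=w(\ell)\Big(1-\frac{(r-\ell^2)^2}{\kappa^2}\Big)\quad\text{for }|r-\ell^2|\le\kappa,\ \ell\in D^+.
$$

At all other $r>0$ we require $-\eta\le j_\kappa<0$, with $j_\kappa=-\eta$ for $r\ge4R^2$.

Suppose that, along a sequence $\kappa\to0$, there are resting states $\mu^\kappa$ of $J_\kappa$ that are not copies of $\mu_A$. By (R2), the squared distance between any two points of the support is within $\kappa$ of some $\ell^2$, $\ell\in D^+$. The supports thus have bounded cardinality and diameter at most $2R\le1$. We lift them to $\mathbb R^d$. All distances used below are less than $\pi$, so they agree with distances on the torus.

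After translating and passing to a subsequence, the support points $x^\kappa$ converge to the distinct points $x$ of a $D^+$-clique $X$, and their masses $m_x^\kappa$ converge to $m_x$. Let $X'=\{x:m_x>0\}$, and let $\bar m\to0$ be the total mass of the points $x^\kappa$ with $x\notin X'$. Put

$$
e_{xy}=|x^\kappa-y^\kappa|^2-|x-y|^2\in[-\kappa,\kappa],\qquad E=\max_{x,y\in X'}|e_{xy}|.
$$

By Lemma 5, $X'$ is affinely independent or contains an affine basis. A nondegenerate simplex depends smoothly on its edge lengths, up to isometry, and any further point depends smoothly on its distances to an affine basis. Hence there are isometries $g_\kappa$ such that $h_x=x^\kappa-g_\kappa x=O(E)$ for $x\in X'$.

By (R1), the force vanishes at each support point:

$$
\sum_{y\ne x}m_y^\kappa\,w(|x-y|)\,e_{xy}\,(x^\kappa-y^\kappa)=0.
$$

Take the scalar product with $m_x^\kappa h_x$ and sum over $x\in X'$. For $x,y\in X'$ we have

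$$
2(x^\kappa-y^\kappa)\cdot(h_x-h_y)=e_{xy}+|h_x-h_y|^2.
$$

It follows that

$$
\sum_{\{x,y\}\subset X'}m_x^\kappa m_y^\kappa\,w(|x-y|)\,e_{xy}^2=O(E^3+\bar m\kappa E).
$$

The left side is at least a constant times $E^2$, and $E\to0$. Therefore

$$
E\le C\bar m\kappa=o(\kappa). \tag{13}
$$

Let $U$ be the function of Lemma 6 for $X'$ and the masses $m_x$. By (13), $J_\kappa*\mu^\kappa(x^\kappa)\to U(x)$ for $x\in X'$. For $z\notin X'$ within distance $R$ of $X'$, (13) and $j_\kappa\ge-\eta$ give

$$
\liminf J_\kappa*\mu^\kappa(g_\kappa z)\ge U(z).
$$

So (R1) implies the hypothesis of Lemma 6, and $X'$ is congruent to $A$.

By Lemmas 3 and 5, no $D^+$-clique has more than $|A|$ points. Hence $X=X'$ and $\bar m=0$. Now (13) gives $E=0$, so $\mu^\kappa$ is supported on an exact copy of $A$. Its masses satisfy (12), so it is a copy of $\mu_A$. This contradiction shows that $J=J_\kappa$ has the required property for small $\kappa$. ∎

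## IV. Convergence Analysis

In this section, $J$ is any smooth even function and $\beta>0$ is fixed. Constants may depend on both, but not on $N$ or on the initial positions.

### A. Deviations from the mean-field flow

Fix an integer $s>d/2+3$, and let $\|\cdot\|$ be the norm of $\mathcal H=H^{-s}(\mathbb T^d)$. The set $\mathcal P$ is compact in $\mathcal H$, and the norm induces weak convergence on it.

Let $\Phi_t$ be the flow of (2), and put $\Phi=\Phi_1$. We write $\Phi_t^\alpha$ and $\Phi^\alpha$ for the corresponding maps when $\alpha v(x)$ is added to the velocity, where $v$ is a fixed smooth field and $|\alpha|\le1$. This field is used only in the proofs.

The map $(\mu,\mu')\mapsto\nabla\cdot(\mu\,K*\mu')$ is bounded and bilinear from $\mathcal H\times\mathcal H$ to $H^{-s-1}$. Standard semilinear parabolic theory [17, Ch. 3] therefore gives the following facts. The flows are jointly continuous, and they are Lipschitz on $\mathcal P$ uniformly for $t\le2$. The map $(\mu,\alpha)\mapsto\Phi^\alpha\mu$ is $C^1$ near $\mathcal P\times\{0\}$.

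The velocity $K*\rho$ is bounded in every $C^k$. By parabolic smoothing and heat kernel bounds, the densities in

$$
\mathcal S=\{\Phi_t\mu:t\ge1,\ \mu\in\mathcal P\}
$$

are bounded in every $C^k$ and are bounded below by a positive constant. Consequently, $V=F\circ\Phi$ is Lipschitz on $\mathcal P$. By (3), $V(\Phi\mu)\le V(\mu)$, with equality only if $\Phi\mu$ is an equilibrium.

**Lemma 7.** *For system (1) with the additional velocity $\alpha v$, and for all $r>0$,*

$$
\mathbb P\Big(\sup_{t\le2}\|\mu_t-\Phi_t^\alpha\mu_0\|>r\Big)\le2e^{-cNr^2},
$$

*where $c>0$ does not depend on $\alpha\in[-1,1]$.*

*Proof.* By Itô's formula, $\mu_t$ solves the mean-field equation with an added term $\mathrm dM_t$, where

$$
M_t=-\frac{\sqrt2}N\sum_i\int_0^t\nabla\delta_{x_i}\cdot\mathrm dB_i.
$$

This is a continuous martingale in $H^{2-s}$ with $\langle M\rangle_t\le Ct/N$. As in [18], Itô's formula shows that $\cosh(\lambda\|M_t\|_{H^{2-s}})e^{-\lambda^2\langle M\rangle_t/2}$ is a supermartingale for each $\lambda$. Hence $M^*=\sup_{t\le2}\|M_t\|_{H^{2-s}}$ satisfies $\mathbb P(M^*>r)\le2e^{-cNr^2}$.

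In Duhamel's formula, the noise contributes $M_t+\int_0^t\Delta e^{(t-u)\Delta}M_u\,\mathrm du$, whose norm is at most $3M^*$. So $f(t)=\|\mu_t-\Phi_t^\alpha\mu_0\|$ satisfies

$$
f(t)\le3M^*+C\int_0^t(t-u)^{-1/2}f(u)\,\mathrm du.
$$

The singular Gronwall inequality gives $f\le CM^*$ on $[0,2]$. ∎

At integer times, system (1) therefore takes the form

$$
\mu_k=\Phi\mu_{k-1}+\zeta_k,\qquad\mathbb E\|\zeta_k\|\le CN^{-1/2}. \tag{14}
$$

### B. Escape from unstable equilibria

We use the following case of the Łojasiewicz–Simon inequality [19, Theorem 2]. Let $\mathcal X$ be a Banach space with a continuous inner product. Suppose that a $C^2$ function $f$, defined near $x_*\in\mathcal X$, has a gradient $\mathcal M$ for this inner product that is analytic with values in $\mathcal X$. Suppose also that $\mathcal M(x_*)=0$ and that $\mathcal M'(x_*)$ is Fredholm of index zero. Then $|f(x)-f(x_*)|^{\theta_0}\le C\|\mathcal M(x)\|_{\mathcal X}$ near $x_*$, for some $\theta_0\in[1/2,1)$.

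**Lemma 8.** *The function $F$ takes finitely many values on the set of equilibria. For each equilibrium $\rho_*$, with $F_*=F(\rho_*)$, there are $\theta\in(0,1)$ and $C_0>0$ such that $\psi=C_0\operatorname{sgn}(V-F_*)|V-F_*|^\theta$ satisfies*

$$
\|\Phi^2\mu-\Phi\mu\|\le\psi(\mu)-\psi(\Phi\mu) \tag{15}
$$

*for all $\mu\in\mathcal P$ near $\rho_*$.*

*Proof.* Let $\mathcal X$ be the space of continuous functions of mean zero, with the supremum norm and the $L^2$ inner product. On $\rho_*+\mathcal X$, the gradient $\mathcal M(\rho)$ of $F$ is $\log\rho-\beta J*\rho$ minus its mean. It is analytic near $\rho_*$. Its derivative at $\rho_*$ is a compact perturbation of the isomorphism $u\mapsto u/\rho_*-\int u/\rho_*$. So the quoted inequality applies.

On $\mathcal S$, interpolation shows that closeness in $\mathcal H$ implies uniform closeness. Interpolation and Poincaré's inequality also give $\|\mathcal M(\rho)\|_\infty\le C_\vartheta I(\rho)^{\vartheta/2}$ on $\mathcal S$, for every $\vartheta\in(0,1)$. Taking $\vartheta>\theta_0$, we obtain $\theta\in(0,1)$ such that

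$$
|F(\rho)-F_*|^{1-\theta}\le C\sqrt{I(\rho)}\qquad\text{for $\rho\in\mathcal S$ near }\rho_*. \tag{16}
$$

Thus $F$ is locally constant on the compact set of equilibria, which proves the first claim.

For $\mu$ near $\rho_*$, inequality (16) holds along $\rho_t=\Phi_t\mu$, $1\le t\le2$, and $\|\partial_t\rho_t\|\le C\sqrt{I(\rho_t)}$. By (3), wherever $F(\rho_t)\ne F_*$,

$$
\|\partial_t\rho_t\|\le-C_0\frac{\mathrm d}{\mathrm dt}\Big[\operatorname{sgn}(F-F_*)|F-F_*|^\theta\Big].
$$

The remaining times, if any, form a single point or an interval on which $\rho_t$ is stationary. Integration gives (15). ∎

**Lemma 9.** *Let $\rho_*$ be an unstable equilibrium. There are a neighborhood $\mathcal U$ of $\rho_*$ and constants $p,h,C>0$ with the following property for all large $N$. If $\mu_0\in\mathcal U$, then, with probability at least $p$, we have $V(\mu_k)\le F(\rho_*)-h$ for some integer $k\le C\log N$.*

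*Proof.* **Step 1: an expanding quantity.** Let $\gamma>0$ be the largest eigenvalue of $\mathcal L$. The operator $\Phi'(\rho_*)=e^{\mathcal L}$ is smoothing. It is therefore compact on the mean-zero part of $\mathcal H$, and its nonzero spectrum is the same semisimple spectrum as in Section II-A.

Decompose $z=z^++z^-$, with $z^+$ in the eigenspace of $\gamma$ and $z^-$ in the complementary spectral subspace. Choose $\lambda\in(1,e^\gamma)$ larger than the spectral radius on the latter. Pass to an equivalent norm for which $\|z\|=\|z^+\|+\|z^-\|$ and $e^{\mathcal L}$ has norm less than $\lambda$ on that subspace.

The function $q(z)=\|z^+\|-\|z^-\|$ is 1-Lipschitz, and $q(e^{\mathcal L}z)\ge\lambda q(z)+c\|z\|$. Hence, on a small ball $\mathcal B\subset\mathcal P$ of radius $r$ around $\rho_*$, both (15) and

$$
q(\Phi\mu-\Phi\mu')\ge\lambda\,q(\mu-\mu') \tag{17}
$$

hold.

Let $f$ be an eigenfunction for $\gamma$, and choose a smooth $v$ with $-\nabla\cdot(\rho_*v)=f$. Then

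$$
\partial_\alpha\Phi^\alpha\rho_*\big|_{\alpha=0}=\int_0^1e^{(1-t)\mathcal L}f\,\mathrm dt=\frac{e^\gamma-1}\gamma f.
$$

After reducing $r$, there is $c_1>0$ such that

$$
q(\Phi^\alpha\mu-\Phi\mu)\ge c_1\alpha\qquad\text{for $\mu\in\mathcal B$ and small }\alpha\ge0. \tag{18}
$$

**Step 2: exit from the ball.** Run two independent copies $\mu_k,\mu_k'$ of (1) from the same configuration in $\mathcal B$. Let $\mathbb Q$ be the law of the pair when the first copy receives the additional velocity $\alpha v$ during $[0,1]$. Under $\mathbb Q$, define $\zeta_1$ with $\Phi^\alpha$ in place of $\Phi$. By Lemma 7,

$$
\Sigma=\sum_{k\ge1}\lambda^{1-k}\big(\|\zeta_k\|+\|\zeta_k'\|\big)\quad\text{satisfies}\quad\mathbb E_{\mathbb Q}\Sigma\le C_1N^{-1/2},
$$

with $C_1$ independent of $\alpha$. Take $\alpha=3C_1/(c_1\sqrt N)$. If both copies lie in $\mathcal B$ at times $0,\dots,k$, then (17) and (18) give

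$$
2r\ge q(\mu_k-\mu_k')\ge\lambda^{k-1}\big(3C_1N^{-1/2}-\Sigma\big).
$$

With $\mathbb Q$-probability at least $1/2$, we have $\Sigma\le2C_1N^{-1/2}$. In that event, one copy leaves $\mathcal B$ by time $k_N=\lceil C_2\log N\rceil$, for a suitable $C_2$.

By Girsanov's theorem,

$$
\mathbb E\big[(\mathrm d\mathbb Q/\mathrm d\mathbb P)^2\big]\le\exp\big(N\alpha^2\|v\|_\infty^2/2\big),
$$

and the right side does not depend on $N$. By the Cauchy–Schwarz inequality, the exit event has $\mathbb P$-probability at least a constant $4p>0$. Under $\mathbb P$ the two copies have the same law. So the first integer time $T$ with $\mu_T\notin\mathcal B$ satisfies $\mathbb P(T\le k_N)\ge2p$.

**Step 3: the exit lowers the free energy.** The function $\psi$ is $\theta$-Hölder on $\mathcal P$. For $k<T$, (14) and (15) give

$$
\|\Phi\mu_{k+1}-\Phi\mu_k\|\le\psi(\mu_k)-\psi(\mu_{k+1})+C\|\zeta_{k+1}\|^\theta.
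$$

Sum over $0\le k\le T-2$ and use $\mu_T=\Phi\mu_{T-1}+\zeta_T$. On the event $T\le k_N$, we obtain

$$
r\le\|\mu_T-\rho_*\|\le\|\Phi\mu_0-\rho_*\|+\psi(\mu_0)-\psi(\mu_{T-1})+C\sum_{k\le k_N}\|\zeta_k\|^\theta.
$$

Choose $\mathcal U\subset\mathcal B$ so that the first two terms on the right add up to at most $r/4$. The last term has expectation $O(N^{-\theta/2}\log N)$. For large $N$, it exceeds $r/4$ with probability at most $p$.

Hence $\psi(\mu_{T-1})\le-r/2$ and $T\le k_N$ with probability at least $p$. This is the claim, with $h=(r/(2C_0))^{1/\theta}$. ∎

### C. Global descent

**Theorem 2.** *Let $F_0$ be such that no equilibrium has $F=F_0$ and every equilibrium with $F>F_0$ is unstable. Let $\mathcal O\subset\mathcal P$ be an open set containing $\{F\le F_0\}$. There are $C,c>0$ such that, for all $N\ge2$, all initial positions and all $t\ge0$,*

$$
\mathbb P\big(\mu_u\notin\mathcal O\text{ for some }u\in[t,t+e^{cN}]\big)\le Ce^{-ct/\log N}+Ce^{-cN}.
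$$

*Proof.* By enlarging $C$, we may assume that $N$ is large.

Let $V(\mu)\ge F_0$. If $V(\Phi\mu)<V(\mu)$, then, from a neighborhood of $\mu$, one step lowers $V$ by a fixed amount with probability at least $1/2$. This follows from continuity and Lemma 7. Otherwise, $\Phi\mu$ is an equilibrium with free energy $V(\mu)$, so it is unstable. From a small neighborhood of $\mu$, one step then leads into the set $\mathcal U$ of Lemma 9 with probability at least $1/2$, and that lemma again gives a fixed decrease.

Cover the compact set $\{V\ge F_0\}$ by finitely many such neighborhoods. We obtain $p,h,C>0$ such that, from any configuration in this set, $V$ decreases by $h$ within $C\log N$ steps with probability at least $p$.

The function $V$ is bounded. By the strong Markov property, the set $\mathcal K=\{V\le F_0\}$ is therefore reached within $C'\log N$ steps with probability at least some $p'>0$, from any configuration. Iterating, the probability that $\mathcal K$ has not been reached by time $t-1$ is at most $Ce^{-ct/\log N}$.

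Since no equilibrium has $F=F_0$, the map $\Phi$ sends the compact set $\mathcal K$ into $\{V<F_0\}$. The compact set $\{\Phi_u\mu:1\le u\le2,\ \mu\in\mathcal K\}$ lies in $\mathcal O$. Hence there is $r_1>0$ with the following property. If $\mu_k\in\mathcal K$ and $\|\mu_{k+u}-\Phi_u\mu_k\|\le r_1$ for $0\le u\le2$, then $\mu_{k+1}\in\mathcal K$, and $\mu_u\in\mathcal O$ for $k+1\le u\le k+2$.

By Lemma 7, each such step fails with probability at most $2e^{-c'N}$. For $t\le N^2$, a union bound over at most $N^2+e^{cN}+2$ steps proves the theorem, provided that $c\le c'/2$. For $t>N^2$, apply this case from time $t-N^2$ onward. ∎

## V. Results

### A. Global self-assembly

**Theorem 3.** *Let $\rho^{\mathrm d}$ be a target in setting (A) or (B), and let $\varepsilon>0$. There are a smooth even function $J$ and a number $\beta_0$ such that, for every $\beta\ge\beta_0$, the kernel $K=\beta\nabla J$ assembles $\rho^{\mathrm d}$ with tolerance $\varepsilon$. That is, every equilibrium with error greater than $\varepsilon$ is unstable, and (5) holds for every initial configuration.*

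*In setting (B), $J$ depends only on distance, and $K$ vanishes for $|x|\ge2R$.*

*In both settings, there is $\tau'>0$ such that, for $\beta\ge\beta_0$, the kernel $\beta\nabla J'$ also assembles $\rho^{\mathrm d}$ with tolerance $\varepsilon$ whenever $J'$ is smooth and even and $\|J'-J\|_\infty\le\tau'$.*

*Proof.* As $n\to\infty$, the target can be approximated by uniform measures on $n$ points. An arbitrarily small perturbation makes these points satisfy the independence hypothesis of Proposition 1 or of Section III-A. In setting (B), the simplex carries mass $O(1/n)$. We can therefore choose $A$ with $\operatorname{err}(\mu_A)<\varepsilon$.

Take $J$ from Proposition 1 or Theorem 1, and let $\mathcal E$ refer to this $J$. It has the same value $\mathcal E^*$ on all copies of $\mu_A$. By Lemma 1, these copies are exactly its maximizers. By compactness, there is $\tau>0$ such that

$$
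\mathcal E(\mu)\ge\mathcal E^*-3\tau\quad\Longrightarrow\quad\operatorname{err}(\mu)<\varepsilon. \tag{19}
$$

Lemma 1 and compactness also give $\beta_0$ and $\tau'\in(0,\tau]$ with the following property. If $\beta\ge\beta_0$ and $\|J'-J\|_\infty\le\tau'$, then every equilibrium for $(J',\beta)$ that is not unstable satisfies $-2F/\beta>\mathcal E^*-\tau$. Here and below, $F$ is the free energy of $(J',\beta)$.

Fix such a pair. By Lemma 8, we can choose a number $F_0$ that is not the free energy of any equilibrium and that satisfies

$$
\mathcal E^*-2\tau<-2F_0/\beta<\mathcal E^*-\tau.
$$

Every equilibrium with $F>F_0$ is then unstable. Since $\int\rho\log\rho\ge0$, the inequality $F(\rho)\le F_0$ implies $\mathcal E(\rho)\ge\mathcal E^*-3\tau$. By (19), it therefore implies $\operatorname{err}(\rho)<\varepsilon$.

This proves the statement about equilibria. Theorem 2, with $\mathcal O=\{\operatorname{err}<\varepsilon\}$, gives (5). ∎

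In particular, $J'$ can be a trigonometric polynomial. On the ring, a constant kernel with finitely many Fourier modes therefore suffices for any given target and tolerance.

### B. Optimality of the assembly time

**Proposition 2.** *Suppose that the uniform density has error greater than $\varepsilon$, and that the agents start independently and uniformly. For any fixed kernel in (1), there is $c>0$ such that, with probability tending to one as $N\to\infty$, we have $\operatorname{err}(\mu_t)>\varepsilon$ for all $t\le c\log N$.*

*Proof.* The uniform density $1$ is an equilibrium for every kernel, and $\mathbb E\|\mu_0-1\|\le CN^{-1/2}$. Lemma 7 and the Lipschitz property of the flow give, by induction,

$$
\mathbb E\sup_{t\le k}\|\mu_t-1\|\le C^{k+1}N^{-1/2}.
$$

For $k=\lceil c\log N\rceil$ with $c$ small, the right side tends to zero. The claim follows from the continuity of $\operatorname{err}$. ∎

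## VI. Conclusion

For noisy mean-field swarms, the interaction law alone is enough to produce a prescribed density from every initial configuration, up to rigid motions and reflections and to any given tolerance. Apart from the factor $1/N$, one kernel serves all population sizes, and it is never updated. Since (5) is uniform in the initial positions, the swarm also repairs itself after any displacement of its agents. In setting (B), the agents need no common orientation, and the target is a localized shape for which the torus is only a container.

Some of the hypotheses cannot be dropped. Without noise, agents that start at the same point never separate. Equilibria are smooth and positive, so a general target can only be approximated. A reciprocal kernel cannot distinguish a shape from its point reflection.

Two other limitations come from the construction. First, the kernel has many narrow wells, and the gain and the constants in (5) are obtained by compactness. They may be very large, and we have no bound on them in terms of the tolerance. Second, the range of the isotropic kernel exceeds the diameter of the target. Whether shapes much larger than the interaction range can be assembled without traps is not decided here. Nor is the basin question of [7] in its original form, which concerns an exact configuration of a fixed number of particles under deterministic descent.
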